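\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\rev}{\mathbf{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Anonymous Reserve Prices Cannot Be Learned Truthfully,\\ and the Optimal Revenue--Incentive Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
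\maketitle

\begin{abstract}
A seller who fits one common reserve price to past bids gives the bidders a reason to misreport. We determine what any such policy can achieve at a given level of incentives. First, with two or more bidders whose value distributions may differ, even slightly, every dynamically incentive compatible policy draws its reserve from a lottery that does not depend on those distributions. Second, we consider markets of $n$ bidders with shares of order $1/n$, and allow each bidder a relative gain $\eps$ from misreporting. There is an all-or-nothing threshold at $\eps=1/n^2$. If $n^2\eps\to0$, no policy guarantees asymptotically more revenue than a lottery that ignores the data. If $n^2\eps\to\infty$, a simple mechanism that combines smoothing and noise approaches the revenue of the optimal reserve. Its revenue loss is $O(\min\{1,(n^2\eps)^{-1/3},n^{-1}\eps^{-2/3}\})$, and we prove a matching lower bound for all two-stage policies.
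\end{abstract}

\section{Introduction}

Sellers of online advertising run the same auction many times and use past bids to set reserve prices. The reserve is often \emph{anonymous}, meaning that all bidders face the same one. A second price auction with a fixed reserve is truthful. Once the reserve is learned, a bidder may give up some utility today in return for a lower reserve tomorrow.

\citet{FL21} ask how an anonymous reserve should be learned so as to balance revenue against this incentive. They start from the clearing price of \citet{Shen19} and make it robust in two ways, by adding noise to the price and by smoothing the bids. For each mechanism they bound the revenue lost relative to the clearing price, and compute a metric of the incentive to shade all bids by a common factor.

Behind their analysis lie two questions about the whole design space. Is the tradeoff unavoidable? If it is, what is the best tradeoff, when revenue is compared with the optimal reserve and bidders may misreport in any way?

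Randomization makes the first question delicate. Every bidder prefers a lower reserve, but bidders rank \emph{lotteries} over reserves differently, and a seller might screen on these differences. With one bidder this works. With identical bidders the seller can instead check their bid distributions against each other. We show that in a market with several, possibly different, bidders, neither these methods nor any other can extract information truthfully.

\medskip\noindent\textbf{Our Contributions.}
The seller knows only that each bidder's value density lies in a given band.

For exact incentive compatibility we give a complete characterization (Theorem~\ref{thm:exact}). If there are at least two bidders, the law of the reserve must be the same in all markets. The band may be arbitrarily thin, the bidders may be arbitrarily impatient, and the policy need not be continuous or symmetric. For policies with arbitrary memory and horizon, the same holds for the discounted average law of the reserve.

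For approximate incentive compatibility, suppose that each of $n$ bidders has utility of order $1/n$ and may gain at most $\eps/n$ by misreporting. When $n^2\eps$ is small, every policy's revenue guarantee is nearly matched by a fixed lottery (Theorem~\ref{thm:threshold}). This holds uniformly in $n$, again for arbitrary memory and horizon.

Finally, we give a two-stage mechanism that smooths the revenue curve and posts the lowest price whose revenue is within a random slack of the best. Both operations of \citet{FL21} thus appear, applied together to the revenue curve. We prove that the mechanism is optimal up to constant factors. For sufficiently wide bands, the minimax revenue loss is
\[
\Theta\Big(\min\big\{1,\ (n^2\eps)^{-1/3},\ n^{-1}\eps^{-2/3}\big\}\Big)
\]
(Theorem~\ref{thm:frontier}).

The impossibility results rest on one observation. How often a bidder participates does not affect her ranking of reserve lotteries, so a truthful policy can make essentially no use of it. But it does affect her rivals' rankings. The policy must therefore be truthful for a rival under several different preferences at once, and this forces it to ignore the rival.

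\medskip\noindent\textbf{Related Work.}
The closest negative results concern bidders with a common distribution. \citet{KN21} show that updating a common reserve creates incentives to shade, and they restore incentive compatibility with personalized reserves computed from the other bidders' bids. Corollary~\ref{cor:classes} is a converse to that construction for shared reserves. \citet{Hummel18} shows that bidders shade in equilibrium when the seller learns from their bids. \citet{ARS13} show that a single patient buyer forces linear regret. These results say that learning is costly. Ours say that truthful anonymous policies learn nothing, and identify the level of incentives at which this stops being true.

The incentive metric used by \citet{FL21} is due to \citet{DLMZ20}, and \citet{DLMZ21} derive tradeoffs under it for a class of randomized policies. We bound the gain from all deviations instead, because a derivative does not detect the jumps of a discontinuous policy.

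Several papers obtain approximate truthfulness by limiting each bidder's influence, through differential privacy \citep{MT07,LHW18,ACKTM19} or the stability of empirical revenue maximization \citep{DLLQWY20}. An influence of order $1/n$ by itself gives $\eps$ of order $1/n$. To reach $1/n^2$ we also use the cost of misreporting. The idea of combining small bidders with costly manipulation is due to \citet{EMMZ18}, and our selection rule is in the spirit of the piecewise linear soft-max of \citet{EMMZ20}. To our knowledge, the threshold and the optimal rates are new.

Theorems in which only constant rules are implementable are known for interdependent values, with transfers \citep{JMMZ06} and without \citep{FNW23}. They concern deterministic rules, whereas the difficulty here comes from lotteries. \citet{GH03} show a related conflict between truthfulness, a single price and revenue for digital goods. Our proofs use the standard link between incentive compatibility and convexity \citep{Rochet87}.

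\section{Preliminaries}\label{sec:prelim}

There are $n\ge2$ bidders with values in $[0,1]$, independent across bidders and auctions. Each item is sold by a second price auction with an anonymous reserve. Bids and reserves lie in $[0,1]$. For functions on $[0,1]$ we write $\ip fg=\int_0^1fg$, $\|f\|=\sup|f|$ and $\|f\|_*=\|f\|+\|f'\|$.

Fix continuous functions $0<f_-<f_+$ on $[0,1]$, called the \emph{band}, and let $a=\min f_-$ and $b=\max f_+$. We assume $n>\int f_+$. Let
\[
X=\{s\in C^1[0,1]:s(1)=0\},\qquad \cF=\{s\in X: f_-<-s'<f_+\}.
\]
The set $\cF$ is open and convex in $X$. A bidder of \emph{type} $s\in\cF$ has $\PP(v>x)=s(x)/n$. She participates with probability $s(0)/n$ and otherwise has value $0$. For fixed $n$ the factor $1/n$ is only a normalization. For large $n$ it keeps the expected number of participants per auction bounded, so that the reserve matters.

A \emph{market} is a profile $\bs\in\cF^n$. The highest value among the rivals of bidder $i$ is $m_i$, with CDF $G_i=\prod_{j\ne i}(1-s_j/n)$. There is a constant $p>0$, depending only on the band, such that every product of at most $n$ factors $1-s_j/n$ is at least $p$. Hence
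\begin{equation}\label{eq:density}
ap/2\le G_i'\le b\quad\text{on }(0,1].
\end{equation}

We identify a reserve lottery with its CDF $H$. The set $\cH$ of lotteries is convex, and is compact in $L^1[0,1]$ by Helly's theorem. A truthful bidder's expected utility under $H$ is
\begin{equation}\label{eq:utility}
\E\big(v_i-\max\{m_i,r\}\big)^+=\tfrac1n\ip{H}{s_iG_i}.
\end{equation}

\subsection{Multi-stage Models}

Our main model is the \emph{two-stage model} of \citet{FL21}. Stage 1 has no reserve and reveals each bidder's bid distribution. A policy is an arbitrary map from these distributions to a lottery, from which the reserve of stage 2 is drawn. In stage 1 a bidder may use any randomized map from values to bids, and in stage 2 truthful bidding is dominant. She maximizes her stage 1 utility plus $\gamma$ times her stage 2 utility, where $\gamma>0$ is fixed. We write $H(\bs)$ for the lottery chosen when market $\bs$ bids truthfully.

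Our impossibility results also cover the \emph{general model}. Here rounds $j=1,2,\dots$ sell one item each and have weights $\lambda_j\ge0$ that sum to one. These weights define both utility and revenue. The reserve $r_j$ is any randomized function of all earlier bids. In this model $H(\bs)$ denotes the CDF $x\mapsto\sum_j\lambda_j\PP(r_j\le x)$ under truthful bidding.

Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the band and $\gamma$.

\subsection{Incentive Compatibility}

\begin{definition}[$\eps$-IC]
A policy is $\eps$-IC if, in every market in $\cF^n$, no bidder can increase her expected utility by more than $\eps/n$ by deviating while the others bid truthfully.
\end{definition}

A bidder's utility without a reserve is $\Theta(1/n)$, so $\eps$ is a relative gain. Dynamic incentive compatibility implies $0$-IC. Our lower bounds use only deviations in which one type imitates the bid distribution of another. The next lemma, proved in Appendix~\ref{app:aux}, records that the cost of doing so is quadratic.

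\begin{lemma}[Imitation]\label{lem:imitation}
There is a constant $L$ such that, in either model, every $\eps$-IC policy satisfies
\begin{equation}\label{eq:ic}
\ip{H(\tilde s,\bs_{-i})-H(s,\bs_{-i})}{sG_i}\le L\big(\eps+\|\tilde s-s\|^2\big)
\end{equation}
for all $i$, $\bs_{-i}$ and $s,\tilde s\in\cF$. In the two-stage model, if $\tilde s(0)=s(0)$, then $\|\tilde s-s\|^2$ may be replaced by $\int(\tilde s-s)^2$.
\end{lemma}

\subsection{Revenue}

Let $v^{(1)}$ and $v^{(2)}$ be the two highest values. The \emph{revenue curve} is
\begin{equation}\label{eq:rev}
\rev_\bs(r)=r\,\PP(v^{(1)}\ge r)+\int_r^1\PP(v^{(2)}>x)\,dx .
\end{equation}
Each probability here is affine in the corresponding tail probability of any one bidder, with slope in $[0,1]$. So changing one type from $s$ to $\tilde s$ moves the curve by at most $2\|s-\tilde s\|/n$. Differentiating gives
\begin{equation}\label{eq:revprime}
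\rev_\bs'(r)=\tfrac1n\textstyle\sum_iG_i(r)\big(s_i(r)+rs_i'(r)\big).
\end{equation}
Thus $\rev_\bs$ is $b$-Lipschitz, and it increases on $[0,r_0]$, where $r_0=a/(a+b)$. For a lottery, let $\rev_\bs(H)=\E_{r\sim H}\rev_\bs(r)=-\ip{H}{\rev_\bs'}$. This is $b$-Lipschitz in $H$ for the $L^1$ norm.

\begin{definition}[Revenue Loss]
Let $\OPT(\bs)=\max_r\rev_\bs(r)$. The loss of a policy is $\sup_{\bs\in\cF^n}[\OPT(\bs)-\rev_\bs(H(\bs))]$. We write $\Loss_n(\eps)$ for the infimum of the loss over two-stage $\eps$-IC policies, and $\Fix_n$ for the infimum over fixed lotteries.
\end{definition}

\section{Exactly Truthful Policies}\label{sec:exact}

In this section we show that a truthful policy learns nothing about bidders who share a reserve.

\begin{theorem}[No Truthful Learning]\label{thm:exact}
If a map $H:\cF^n\to\cH$ satisfies \eqref{eq:ic} with $\eps=0$ for two bidders, then it does not depend on the type of either. In particular, for every $0$-IC policy in either model, $H(\bs)$ is the same for all $\bs\in\cF^n$.
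\end{theorem}

The proof uses two lemmas, both proved in Appendix~\ref{app:exact}. The first concerns \emph{thinning}, which replaces a type $s$ by $ts$ for some $t<1$. By \eqref{eq:utility}, these two types rank lotteries in the same way. The policy could still treat them differently when they are indifferent, so we perturb the types slightly at random.

Fix $s^\circ\in\cF$ and $t_0\in[\frac12,1)$ such that $ts^\circ\in\cF$ for all $t\in[t_0,1]$. Given positive integers $M,N$ and $\rho\in(0,1]$, define the random type
\[
\sigma=s^\circ+\rho\sum_{j=0}^{M-1}\xi_je_j,\qquad e_j(x)=\binom Mjx^j(1-x)^{M-j},
\]
where the $\xi_j$ are independent and uniform on $\{0,\frac1N,\dots,\frac{N-1}N\}$. Then $\|\sigma-s^\circ\|\le\rho$. We always take $\rho$ small enough, given $M$, that $t\sigma\in\cF$ for all $t\in[t_0,1]$ and all $\xi\in[0,1]^M$. Let $\sigma_1,\dots,\sigma_k$ be independent copies of $\sigma$. For a profile $z$ of the other $n-k$ bidders, put
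\[
\bar H_t(z)=\E\,H(t\sigma_1,\dots,t\sigma_k,z),\qquad \omega=M^{-1/2}+\rho+\frac{Mn}{\rho N}.
\]

\begin{lemma}[Thinning]\label{lem:thin}
If \eqref{eq:ic} holds for bidders $1,\dots,k$ with $\eps\le N^{-2}$, then for all $z$, $t\in[t_0,1]$ and $\phi\in X$,
\[
|\ip{\bar H_t(z)-\bar H_1(z)}{\phi}|\le C\omega\|\phi\|_* .
\]
\end{lemma}

The second lemma says that a rule which is truthful for one bidder against two different levels of competition must be constant.

\begin{lemma}[Two Weights]\label{lem:two}
Let $g_0,g_1\in C^1[0,1]$ be positive, with $g_1/g_0$ injective. Suppose that $F:\cF\to\cH$ satisfies
\begin{equation}\label{eq:weight}
\ip{F(\tilde s)-F(s)}{sg}\le L\|\tilde s-s\|^2\qquad\text{for all }s,\tilde s\in\cF,
\end{equation}
both for $g=g_0$ and for $g=g_1$. Then $F$ is constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Call the two bidders 1 and 2. Fix the other types, let $Z=\prod_{j>2}(1-s_j/n)$, and write $H(s_1,s_2)$. Types are strictly decreasing. So whenever $s,ts\in\cF$ and $t<1$, the weights $Z(1-s/n)$ and $Z(1-ts/n)$ have an injective ratio.

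\emph{Step 1: a local average of $H$ ignores bidder 2.} Fix $s^\circ$, and take $k=1$ and a sequence of parameters $(M,\rho,N)$ with $\omega\to0$. By Tychonoff's theorem, the pairs of maps $(\bar H_1,\bar H_{t_0})$ have a cluster point in $\cH^{\cF}\times\cH^{\cF}$. By Lemma~\ref{lem:thin} its two components are equal. Call this map $F_{s^\circ}$.

Apply \eqref{eq:ic} to bidder 2 when bidder 1 has type $t\sigma$, and take expectations. Since $\|\sigma-s^\circ\|\le\rho\to0$, the map $F_{s^\circ}$ satisfies \eqref{eq:weight} with $g=Z(1-ts^\circ/n)$, for both $t=1$ and $t=t_0$. By Lemma~\ref{lem:two}, $F_{s^\circ}(s_2)$ does not depend on $s_2$. Denote it by $F(s^\circ)$. This defines a map $F:\cF\to\cH$.

\emph{Step 2: the local average ignores bidder 1.} Fix $s_2$. For every $\theta>0$, both $F(s)$ and $H(s,s_2)$ lie in the closed convex hull of $\{H(\sigma,s_2):\sigma\in\cF,\ \|\sigma-s\|\le\theta\}$. Apply \eqref{eq:ic} to bidder 1 with a true type near $s$ and an imitated type near $\tilde s$, and let $\theta\to0$. This gives
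\begin{equation}\label{eq:mixed}
\ip{\tilde J-J}{sG_1}\le L\|\tilde s-s\|^2
\quad\text{for }J\in\{F(s),H(s,s_2)\},\ \tilde J\in\{F(\tilde s),H(\tilde s,s_2)\}.
\end{equation}
In particular, $F$ satisfies \eqref{eq:weight} with $g=G_1=Z(1-s_2/n)$ for every $s_2\in\cF$. Using one type $s_2$ and a thinning of it, Lemma~\ref{lem:two} shows that $F$ is a constant $H^*$.

\emph{Step 3: $H$ equals its local average.} Add \eqref{eq:mixed} for the pair $H(s,s_2),F(\tilde s)$ to the same inequality with the roles of $s$ and $\tilde s$ reversed:
\[
\ip{H^*-H(s,s_2)}{(s-\tilde s)G_1}\le2L\|\tilde s-s\|^2 .
\]
Take $\tilde s=s\pm\tau d$ with $d\in X$, divide by $\tau$, and let $\tau\downarrow0$. We get $\ip{H^*-H(s,s_2)}{dG_1}=0$ for all $d\in X$. Hence $H(s,s_2)=H^*$.
\end{proof}

The theorem also settles the case of a few reserve prices. Partition the bidders into classes of size at least two, and give each class a \emph{lazy} reserve in stage 2: the highest bidder is offered the item at the larger of the second bid and her class's reserve.

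\begin{corollary}\label{cor:classes}
If such a policy is $0$-IC, then on $\cF^n$ the law of each class's reserve does not depend on the types of its members. Conversely, every policy that computes each class's reserve from the bids of the other classes is $0$-IC.
\end{corollary}

\begin{proof}
Equations \eqref{eq:utility} and \eqref{eq:ic} hold with $H$ the law of the bidder's own reserve, so Theorem~\ref{thm:exact} applies within each class. For the converse, a bidder's stage 1 bids do not affect her stage 2 utility.
\end{proof}

\noindent\textbf{Remark.} Both competition and heterogeneity are needed. With one bidder, the seller can fix two lotteries and use the one that a bidder with the observed distribution would prefer. With bidders known to be identical, he can post the optimal reserve if all bid distributions agree, and the reserve $1$ otherwise. Both two-stage policies are exactly truthful on their domains.

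\section{Approximately Truthful Policies}\label{sec:approx}

We next show that the impossibility persists up to $\eps$ of order $1/n^2$.

\begin{theorem}[Threshold for Learning]\label{thm:threshold}
For every $\eta>0$ there is $\delta>0$, independent of $n$, with the following property. For every $\eps$-IC policy in either model with $n^2\eps\le\delta$, there is a single lottery $H^*$ such that for each market $\bs$ some market $\tilde\bs$ satisfies
\[
\|\rev_{\tilde\bs}-\rev_\bs\|\le\eta\qquad\text{and}\qquad\rev_{\tilde\bs}(H(\tilde\bs))\le\rev_\bs(H^*)+\eta .
\]
In particular, the loss of the policy is at least $\Fix_n-2\eta$.
\end{theorem}

For bounded $n$ this follows from Theorem~\ref{thm:exact} by compactness. For large $n$, thinning one bidder barely changes the preferences of the others, so we thin a small fraction $\alpha$ of all bidders. We keep the notation of Lemma~\ref{lem:thin}. The next lemma is proved in Appendix~\ref{app:approx}.

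\begin{lemma}[Moving a Group]\label{lem:group}
Fix $s^\circ$, $t_0$, $\alpha\in(0,1)$, $\theta>0$ and a function $\phi\in C^1[0,1]$ that vanishes near $1$. There is a constant $K$, independent of $n,M,\rho,N$ and the policy, such that the following holds when $k=\lceil\alpha n\rceil$ and $\eps\le N^{-2}$. If $z'$ is obtained from $z$ by changing any number of bidders from one common type to another common type, then
\[
|\ip{\bar H_1(z')-\bar H_1(z)}{\phi}|\le\theta+K(\omega+1/n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose the first claim fails for some $\eta$. Then there is a sequence of counterexamples with $n^2\eps\to0$. We may assume that $\eps>0$, and that $n$ is either constant or tends to infinity. Types are uniformly Lipschitz, so $\cF$ has a finite $(\eta/8)$-net $\cN\subset\cF$ for $\|\cdot\|$. Rounding all types to $\cN$ moves a revenue curve by at most $\eta/4$.

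\emph{Constant $n$.} The maps $H$ have a cluster point in $\cH^{\cF^n}$, which satisfies \eqref{eq:ic} with $\eps=0$. By Theorem~\ref{thm:exact} it is a constant $H^*$. So some policy in the sequence is within $L^1$ distance $\eta/(2b)$ of $H^*$ on the finite set $\cN^n$. Taking $\tilde\bs$ to be the rounding of $\bs$ shows that this policy is not a counterexample.

\emph{Growing $n$.} Let $\alpha=\min\{\frac14,\frac{\eta}{16b}\}$, $k=\lceil\alpha n\rceil$ and $N=\lfloor\eps^{-1/2}\rfloor$. Then $n/N\to0$. Fix $s^\circ$ and $t_0$. The $C^1$ functions that vanish near $1$ separate the points of the compact set $\cH$. So there are a finite set $\Phi$ of them and $\eta'>0$ such that, for $J,J'\in\cH$,
\[
\max_{\phi\in\Phi}|\ip{J-J'}{\phi}|\le\eta'\quad\Longrightarrow\quad\textstyle\int|J-J'|\le\eta/(2b).
\]
Apply Lemma~\ref{lem:group} to each $\phi\in\Phi$ with $\theta=\eta'/(2|\cN|)$, and let $K$ be the largest of the constants. Choose $M$ large, then $\rho$ small, and then a policy late in the sequence, so that $K(\omega+1/n)\le\theta$ and $k\le2\alpha n$.

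Let $H^*=\bar H_1(s^\circ,\dots,s^\circ)$. Every $z\in\cN^{n-k}$ is reached from $(s^\circ,\dots,s^\circ)$ by at most $|\cN|$ group moves. Hence $\bar H_1(z)$ is within $\eta/(2b)$ of $H^*$ in $L^1$.

Given $\bs$, let $z$ be the rounding of its last $n-k$ types, and let $\tilde\bs=(\sigma_1,\dots,\sigma_k,z)$. For every realization, $\|\rev_{\tilde\bs}-\rev_\bs\|\le\eta/4+2bk/n\le\eta/2$. Therefore
\[
\E\,\rev_{\tilde\bs}(H(\tilde\bs))\le\rev_\bs(\bar H_1(z))+\eta/2\le\rev_\bs(H^*)+\eta .
\]
Some realization of $\tilde\bs$ satisfies the claim, a contradiction.

The bound on the loss follows because $\OPT(\tilde\bs)\ge\OPT(\bs)-\eta$.
\end{proof}

\noindent\textbf{Remark.} Fix $n$ and consider $T$ equally weighted rounds. If an online algorithm with anonymous reserves lets each bidder gain only $o(T)$ by deviating, then its worst-case regret under truthful bidding is at least $(\Fix_n-o(1))T$. A seller who never looks at a bid attains the same leading constant.

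\section{A Smoothed and Randomized Approach}\label{sec:mech}

In this section we work in the two-stage model and give a mechanism that learns as soon as $n^2\eps$ is large. It has one parameter $\Delta\in(0,r_0/3]$ and is shown in Algorithm~\ref{alg:main}. Smoothing makes it expensive for a bidder to move the revenue curve. The random slack ensures that a small move of the curve has a small effect on the reserve lottery.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The bid distributions of stage 1, and a parameter $\Delta$.}
\Output{The reserve price $r$ for stage 2.}
Compute the revenue curve $\rev$ of the bid distributions by \eqref{eq:rev}.

For $x\in[r_0,1]$, let $R(x)=\frac1\Delta\int_{x-\Delta}^x\rev(y)\,dy$.

Draw $\zeta$ uniformly from $[0,\Delta]$.

$r\leftarrow\min\{x\in[r_0,1]:R(x)\ge\max R-\zeta\}$.
\caption{Lowest Near-Optimal Price Mechanism\label{alg:main}}
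\end{algorithm}

\begin{theorem}[Revenue and Incentive Guarantees]\label{thm:mech}
Under truthful bidding, the reserve of Algorithm~\ref{alg:main} always satisfies $\rev_\bs(r)\ge\OPT(\bs)-(1+b)\Delta$. The mechanism is $\eps$-IC with
\[
\eps=O\big(\min\{n^{-2}\Delta^{-3},\ (n\Delta)^{-3/2}\}\big).
\]
\end{theorem}

\begin{proof}
An optimal reserve lies in $[r_0,1]$, and $|R-\rev_\bs|\le b\Delta/2$ there. This gives the revenue guarantee.

The CDF of the reserve is $0$ below $r_0$. For $x\ge r_0$ it is
\[
H(x)=\Big(1-\frac{\max R-\max_{[r_0,x]}R}{\Delta}\Big)^+ .
\]
So replacing $R$ by $\tilde R$ changes $H$ by at most $2\|R-\tilde R\|/\Delta$ at every point.

Consider any deviation of bidder $i$. Let $v$ be her value and $\beta$ her bid, and put $T=n\,\E(v-\beta)^2$. We measure utility in units of $1/n$. In stage 1 she never gains, and she loses $|v-m_i|$ whenever $m_i$ lies strictly between $v$ and $\beta$. By \eqref{eq:density} she loses at least $cT$, where $c=ap/4$.

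Let $e(x)$ be $n$ times the probability that $x$ lies weakly between $v$ and $\beta$. Let $\bar e$ be the largest average of $e$ over an interval of length $\Delta$ in $[r_0-\Delta,1]$. By \eqref{eq:rev}, the deviation changes $\rev(x)$ by at most $(e(x)+\int_x^1e)/n$. At most $2/\Delta$ such intervals cover $[r_0-\Delta,1]$, so it changes $R$ by at most $3\bar e/n$. By \eqref{eq:utility}, her net gain is at most
\[
A\bar e-cT,\qquad\text{where }A=\frac{6\gamma b}{n\Delta}.
\]

We bound $\bar e$ in two ways. First, let $0<\ell\le r_0/3$ and $x\ge r_0-\Delta$. If $x$ lies between $v$ and $\beta$, then $|v-x|\le\ell$ or $|v-\beta|>\ell$. The first event excludes the atom at $0$. Hence
\begin{equation}\label{eq:e1}
\bar e\le2b\ell+T/\ell^2 .
\end{equation}
Second, fix an interval $I$ as above. Then $\int_Ie$ is $n$ times the expected length of the part of $I$ between $v$ and $\beta$. The event that $v$ is within $\Delta$ of $I$ has probability at most $3b\Delta/n$, so it contributes at most $\sqrt{3b\Delta T}$ by Cauchy--Schwarz. Outside this event, the length is nonzero only if $|v-\beta|>\Delta$, and it is then at most $(v-\beta)^2/\Delta$. Hence
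\begin{equation}\label{eq:e2}
\bar e\le\sqrt{3bT/\Delta}+T/\Delta^2 .
\end{equation}

Now set $\ell=\sqrt{2A/c}$. If $\ell\le\Delta$, then \eqref{eq:e2} bounds the gain by $A\sqrt{3bT/\Delta}-cT/2=O(A^2/\Delta)$. If $\Delta<\ell\le r_0/3$, then \eqref{eq:e1} bounds it by $2bA\ell=O(A^{3/2})$. If $\ell>r_0/3$, then $A$ is at least a constant, and the gain is at most $\gamma b=O(A^{3/2})$. In every case the gain is $O(A^2/\max\{\Delta,\ell\})=O(\min\{A^2/\Delta,A^{3/2}\})$.
\end{proof}

Together with Theorem~\ref{thm:threshold}, this gives the threshold for every band:
\[
\Fix_n-\Loss_n(\eps)\to0\ \text{ if }n^2\eps\to0,\qquad\qquad \Loss_n(\eps)\to0\ \text{ if }n^2\eps\to\infty .
\]
If the band is wide enough to contain a type with a flat stretch in its revenue curve, as in the next theorem, the mechanism is optimal along the whole tradeoff. The proof is in Appendix~\ref{app:mech}.

\begin{theorem}[Optimal Tradeoff]\label{thm:frontier}
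Suppose $\min f_+>4\max f_-$. There is a constant $\eps_0>0$ such that, for all $n$ and all $0<\eps\le\eps_0$,
\[
\Loss_n(\eps)=\Theta\Big(\min\big\{1,\ (n^2\eps)^{-1/3},\ n^{-1}\eps^{-2/3}\big\}\Big).
\]
In particular $\Fix_n=\Theta(1)$. The upper bound holds for every band.
\end{theorem}

\noindent\textbf{Remark.} The three terms are active for $\eps\le n^{-2}$, for $n^{-2}\le\eps\le n^{-1}$ and for $\eps\ge n^{-1}$, respectively. In the middle range, the hard markets differ by a small change in every bidder. In the last range, they differ by a larger change in about $1/\eps$ bidders.

\section{Conclusion}

A tradeoff between revenue and incentives is unavoidable for anonymous reserve prices, because an exactly truthful policy is equivalent to a fixed lottery. A seller who wants to learn from truthful bids must either use more than one reserve, or tolerate a relative gain from misreporting of order at least $1/n^2$. Above that level, smoothing and noise together achieve the optimal rate.

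Two quantitative questions remain. Our proof of Theorem~\ref{thm:threshold} gives no explicit dependence of $\delta$ on $\eta$. Also, the rates in Theorem~\ref{thm:frontier} are for the two-stage model. Reserves posted during learning can raise the cost of misreporting and might improve these rates, although they cannot lower the threshold.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:imitation}}

Let $q$ be uniform on $[0,n]$. Set $v=s^{-1}(q)$ if $q<s(0)$ and $v=0$ otherwise, and define $\beta$ from $\tilde s$ in the same way. A bidder of type $s$ can sample $q$ given $v$ and bid $\beta$. Her bids then have the distribution of type $\tilde s$.

Suppose she faces a price $x$ that is independent of $q$. Relative to truthful bidding, she loses only if $\beta\le x<v$ or $v<x\le\beta$. In both cases $q$ lies between $s(x)$ and $\tilde s(x)$, and the loss is at most $|v-x|\le|s(x)-\tilde s(x)|/a$. So her expected loss is at most $(s(x)-\tilde s(x))^2/(an)$.

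In the two-stage model the price in stage 1 is $m_i$, and the deviation changes the lottery to $H(\tilde s,\bs_{-i})$. By \eqref{eq:utility},
\[
\gamma\ip{H(\tilde s,\bs_{-i})-H(s,\bs_{-i})}{sG_i}\le\eps+\E\big(s(m_i)-\tilde s(m_i)\big)^2/a .
\]
This gives \eqref{eq:ic}, and \eqref{eq:density} gives the refinement.

In the general model, let her imitate $\tilde s$ independently in every round. The bids and reserves then have the same law as under truthful bidding in the market $(\tilde s,\bs_{-i})$. The price $\max\{m_i,r_j\}$ in round $j$ is independent of that round's $q$. So $n$ times her utility is at least $\ip{H(\tilde s,\bs_{-i})}{sG_i}-\|s-\tilde s\|^2/a$, which gives \eqref{eq:ic}. \qed

\subsection{Summation by Parts}

For a finite sequence $w=(w_l)$ of functions or scalars, define
\[
V(w)=2\max_l\|w_l\|+\sum_l\|w_{l+1}-w_l\|,
\]
and define $V_*$ in the same way from $\|\cdot\|_*$. For termwise products, $V(ww')\le V(w)V(w')$, and likewise for $V_*$. Summation by parts gives the following.

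\begin{lemma}\label{lem:abel}
For lotteries $H_l$, we have $|\sum_l\ip{H_l-H_{l-1}}{w_l}|\le V(w)$. If functions $E_l$ satisfy $|\ip{E_l}{\phi}|\le\kappa\|\phi\|_*$ for all $\phi\in X$, and $w_l\in X$, then $|\sum_l\ip{E_l-E_{l-1}}{w_l}|\le\kappa V_*(w)$.
\end{lemma}

We also use two facts about the Bernstein operator $\Pi$ of degree $M$. It is a linear contraction on $C[0,1]$ that converges to the identity, uniformly on compact sets of functions. For $f\in C^1$, it satisfies $\|\Pi f-f\|\le\|f'\|/\sqrt M$.

\section{Missing Proofs from Section~\ref{sec:exact}}\label{app:exact}

\subsection{Proof of Lemma~\ref{lem:thin}}

\emph{One bidder.} Fix a bidder $i\le k$ and the types of all others. Write $G=G_i$, write $H(s)$ for the lottery when she has type $s$, and let $U(s)=\ip{H(s)}{sG}$.

Let $s,s+d\in\cF$ and $s^l=s+ld/N$. Applying \eqref{eq:ic} in both directions between $s^l$ and $s^{l+1}$ gives
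\[
\tfrac1N\ip{H(s^l)}{dG}-O(N^{-2})\le U(s^{l+1})-U(s^l)\le\tfrac1N\ip{H(s^{l+1})}{dG}+O(N^{-2}).
\]
The sums over $l$ of the two sides differ by $O(1/N)$. Hence
\begin{equation}\label{eq:envelope}
U(s+d)-U(s)=\frac1N\sum_{l=0}^{N-1}\ip{H(s^l)}{dG}+O(1/N).
\end{equation}
If $s+d=ts$ with $t\in[\frac12,1]$, then each $s^l$ is a multiple of $s$. The same two applications of \eqref{eq:ic} then give $|\ip{H(s^{l+1})-H(s^l)}{sG}|=O(N^{-2})$. Hence
\begin{equation}\label{eq:homog}
U(ts)/t=U(s)+O(1/N).
\end{equation}

Now let her type be $t\sigma$. Fix $j$, condition on all coefficients of $\sigma$ except $\xi_j$, and let $s$ be the value of $\sigma$ at $\xi_j=0$. By \eqref{eq:envelope} and \eqref{eq:homog},
\[
\E\ip{H(t\sigma)}{e_jG}=\frac{U(ts+t\rho e_j)-U(ts)}{t\rho}+O\Big(\frac1{\rho N}\Big)=\frac{U(s+\rho e_j)-U(s)}{\rho}+O\Big(\frac1{\rho N}\Big).
\]
The main term does not depend on $t$. Therefore
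\begin{equation}\label{eq:one}
\E\ip{H(t\sigma)-H(\sigma)}{e_jG}=O\big(1/(\rho N)\big).
\end{equation}

\emph{All $k$ bidders.} Thin the bidders one at a time. Let $H_i$ be the random lottery after the first $i$ have been thinned, and let $G_i$ be the random CDF that bidder $i$ faces at her turn. Let $\hat G_i$ be $G_i$ with every $\sigma_j$ replaced by $s^\circ$, and put $d_i=\phi/\hat G_i\in X$. The function $d_i$ is deterministic and $\Pi d_i=\sum_{j<M}d_i(j/M)e_j$. So \eqref{eq:one} gives
\[
\Big|\sum_{i=1}^k\E\ip{H_i-H_{i-1}}{(\Pi d_i)G_i}\Big|=O\Big(\frac{Mn}{\rho N}\|\phi\|\Big).
\]
It remains to bound the contribution of the remainders
\[
w_i=\phi-(\Pi d_i)G_i=(d_i-\Pi d_i)G_i+\phi\,(1-G_i/\hat G_i).
\]
The $\hat G_i$ are at least $p$ and are bounded in $\|\cdot\|_*$, and consecutive ones differ by $O(1/n)$ in that norm. Thus $V_*(d)=O(\|\phi\|_*)$, and $V(d-\Pi d)=O(\|\phi\|_*/\sqrt M)$ by linearity of $\Pi$. Similarly $V(G)=O(1)$. Each $G_i/\hat G_i$ is a product of at most $n$ factors $1+O(\rho/n)$, and consecutive products differ in two factors. So $V(1-G/\hat G)=O(\rho)$.

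Hence $V(w)=O((M^{-1/2}+\rho)\|\phi\|_*)$ for every realization, and Lemma~\ref{lem:abel} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

In this proof, constants may depend on $g_0$, $g_1$ and the test function $d$. Let $\mu=g_1/g_0$. For $y\in C^1[0,1]$, put $s_y=(1-x)e^{y}$, and let $Y=\{y:s_y\in\cF\}$. The set $Y$ is open. It is connected because $\{e^y:y\in Y\}$ is convex. The types $s_y$ include all polynomials in $\cF$, so they are dense in $\cF$. For continuous $f$, define
\[
P_f(y)=\ip{F(s_y)}{s_yg_0f}.
\]
This is linear in $f$, and $|P_f|=O(\|f\|)$.

\emph{Step 1: two envelope identities.} Apply \eqref{eq:weight} with true type $s_{y+h}=s_ye^h$ and imitated type $s_y$. For $f\in\{1,\mu\}$ and $\|h\|\le1$, this gives
\[
P_f(y+h)\ge P_f(y)+P_{fh}(y)-O(\|h\|^2).
\]
So $P_1$ and $P_\mu$ are locally Lipschitz.

Fix $y^0,y^1\in Y$ and a polygonal path $y(u)$, $u\in[0,1]$, from $y^0$ to $y^1$ in $Y$. Let $h_1,\dots,h_q$ be the directions of its segments. Let $S_j$ be the span of the functions $\mu^l,\mu^lh_1,\dots,\mu^lh_q$ with $0\le l\le j$. Fix $M$, and work on the finite-dimensional open set $Y\cap(y^0+S_M)$. By Rademacher's theorem and the inequality above, almost everywhere on this set,
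\begin{equation}\label{eq:twoenv}
\partial_hP_1=P_h,\qquad\partial_hP_\mu=P_{\mu h}\qquad(h\in S_M).
\end{equation}
In particular, the right sides are measurable, and the identities hold in the sense of distributions.

\emph{Step 2: commuting derivatives.} We claim that $\partial_hP_{\mu^j}=P_{\mu^jh}$ as distributions, for $0\le j\le M$ and $h\in S_{M-j}$. For $j=0$ this is \eqref{eq:twoenv}. Suppose it holds for $f=\mu^j$ with $j<M$, and let $h\in S_{M-j-1}$. Distributional derivatives commute, so
\[
\partial_hP_{\mu f}=\partial_h\partial_fP_\mu=\partial_fP_{\mu h}=\partial_f\partial_{\mu h}P_1=\partial_{\mu h}P_f=P_{\mu fh}.
\]
The last step uses the induction hypothesis, and the others use \eqref{eq:twoenv}. This proves the claim.

\emph{Step 3: integrating along the path.} Let $\xi$ be a random element of $S_M$ with a smooth density supported in a small ball around $0$. Near the path, define the smooth functions $\bar P_f(y)=\E P_f(y+\xi)$ for $f\in S_M$. By Step 2, $\partial_h\bar P_f=\bar P_{fh}$ whenever $h\in S_0$ and $f$ is a polynomial in $\mu$ of degree at most $M$.

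Fix $d\in X$ and let $\psi_u=d/s_{y(u)}$. This extends continuously to $x=1$, and $\partial_u\psi_u=-\dot y\psi_u$, where $\dot y=dy/du$. Since $\mu$ is a homeomorphism onto an interval, we can take the Bernstein operator $\Lambda$ of degree $M$ in the variable $\mu$. Then
\[
\frac{d}{du}\bar P_{\Lambda\psi_u}(y(u))=\bar P_{\dot y\Lambda\psi_u-\Lambda(\dot y\psi_u)}(y(u)).
\]
As $M\to\infty$, the right side tends to $0$ uniformly in $u$, whatever the law of $\xi$. Also,
\[
P_{\Lambda\psi_u}(y(u)+\xi)=\ip{F(s_{y(u)+\xi})}{dg_0}+O\big(\|\xi\|+\|\Lambda\psi_u-\psi_u\|\big).
\]
Take $M$ large and then the ball small. Integrate over $u$, and choose a realization of $\xi$ at which $P_{\Lambda\psi_0}(y^0+\xi)-P_{\Lambda\psi_1}(y^1+\xi)$ is at most its mean. Since the $s_y$ are dense, we obtain the following. For all $s,\tilde s\in\cF$ and $\theta>0$, there are $\sigma,\tilde\sigma\in\cF$ with
\begin{equation}\label{eq:near}
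\|\sigma-s\|\le\theta,\qquad\|\tilde\sigma-\tilde s\|\le\theta,\qquad\ip{F(\sigma)-F(\tilde\sigma)}{dg_0}\le\theta .
\end{equation}

\emph{Step 4: removing the perturbation.} Adding \eqref{eq:weight} to its reverse gives
\begin{equation}\label{eq:mono}
\ip{F(\sigma)-F(s)}{(\sigma-s)g_0}\ge-2L\|\sigma-s\|^2\qquad(s,\sigma\in\cF).
\end{equation}
Given $s$ and $\tilde s$, apply \eqref{eq:near} to $s+\tau d$ and $\tilde s-\tau d$, with $\tau>0$ small and $\theta=\tau^2$. Then $\sigma-s=\tau d+O(\tau^2)$ and $\tilde\sigma-\tilde s=-\tau d+O(\tau^2)$. By \eqref{eq:mono}, \eqref{eq:near} and \eqref{eq:mono} again,
\[
\ip{F(s)}{dg_0}\le\ip{F(\sigma)}{dg_0}+O(\tau)\le\ip{F(\tilde\sigma)}{dg_0}+O(\tau)\le\ip{F(\tilde s)}{dg_0}+O(\tau).
\]
Let $\tau\to0$. Since $d\in X$ is arbitrary, $F(s)=F(\tilde s)$. \qed

\section{Missing Proofs from Section~\ref{sec:approx}}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:group}}

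Suppose the group moves from type $s$ to type $\tilde s$, and let $s^u=s+u(\tilde s-s)/N$. We move it in $N$ passes. In pass $u=0,\dots,N-1$, the members change from $s^u$ to $s^{u+1}$ one at a time. This gives profiles $z=z_0,z_1,\dots$ that reach $z'$ in at most $nN$ steps.

For a step $l$ in pass $u$, let $W_l$ be the product of $1-s_j/n$ over the bidders $j>k$ other than the one who moves, and let $w_l=s^uW_l$. Consecutive $W_l$ differ by $O(1/(nN))$ in $\|\cdot\|_*$. So $V_*(W)$ and $V_*(w)$ are $O(1)$. Put
\[
\Gamma_l=\bar H_1(z_l)-\bar H_1(z_{l-1}),\qquad Q_t=e^{-\alpha ts^\circ}.
\]

\emph{Step 1: one constraint for each level of thinning.} We show that for every $t\in[t_0,1]$ and every scalar sequence $\chi$,
\begin{equation}\label{eq:moments}
\Big|\sum_l\chi_l\ip{\Gamma_l}{w_lQ_t}\Big|\le C\,V(\chi)\,(\omega+1/n).
\end{equation}
By splitting $\chi$ into its positive and negative parts, we may assume $\chi\ge0$. Fix $\sigma_1,\dots,\sigma_k$, and let $H_l=H(t\sigma_1,\dots,t\sigma_k,z_l)$ and $Q=\prod_{j\le k}(1-t\sigma_j/n)$. Applying \eqref{eq:ic} in both directions to the bidder who moves gives
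\[
\ip{H_l-H_{l-1}}{w_lQ}\le O(N^{-2}),\qquad
\ip{H_l-H_{l-1}}{w_lQ+(\tilde s-s)W_lQ/N}\ge-O(N^{-2}).
\]
Multiply by $\chi_l$ and sum. By Lemma~\ref{lem:abel}, the extra term in the second inequality contributes $O(V(\chi)/N)$. Hence
\[
\Big|\sum_l\chi_l\ip{H_l-H_{l-1}}{w_lQ}\Big|=O\big(V(\chi)\,n/N\big).
\]
We have $\|Q-Q_t\|=O(\rho+1/n)$. By Lemma~\ref{lem:abel}, replacing $Q$ by $Q_t$ costs $O(V(\chi)(\rho+1/n))$. Taking expectations then replaces $H_l$ by $\bar H_t(z_l)$. Finally, by Lemma~\ref{lem:thin} and the second part of Lemma~\ref{lem:abel}, replacing $\bar H_t$ by $\bar H_1$ costs $O(\omega V_*(\chi wQ_t))=O(\omega V(\chi))$. This proves \eqref{eq:moments}.

\emph{Step 2: combining the constraints.} The functions $Q_t$, $t\in[t_0,1]$, span a dense subspace of $C[0,1]$. Indeed, a signed measure that annihilates them annihilates $Q_t$ for all real $t$, by analyticity, and hence all powers of $s^\circ$. Since $s^\circ$ is injective, the measure is zero by the Stone--Weierstrass theorem.

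Let $\theta'>0$. Take a Bernstein operator of large degree, and replace each basis polynomial by a close enough approximation from this span. We obtain a linear operator $\Lambda g=\sum_{t\in T}\chi^t(g)Q_t$ such that $\|g-\Lambda g\|\le\theta'\|g\|_*$. Here $T\subset[t_0,1]$ is finite, and each $\chi^t$ is a bounded linear functional on $C[0,1]$. The operator depends only on $\theta',\alpha,s^\circ$ and $t_0$.

Let $g_l=\phi/w_l$. Since $w_l\ge ap(1-x)$ and $\phi$ vanishes near $1$, $V_*(g)$ is at most a constant $C_\phi$ that depends only on $\phi$ and the band. Now
\[
\ip{\bar H_1(z')-\bar H_1(z)}{\phi}=\sum_{t\in T}\sum_l\chi^t(g_l)\ip{\Gamma_l}{w_lQ_t}+\sum_l\ip{\Gamma_l}{w_l(g_l-\Lambda g_l)}.
\]
By Lemma~\ref{lem:abel}, the last sum is at most $\theta'C_\phi V(w)$ in absolute value, which is at most $\theta$ for a suitable $\theta'$. By \eqref{eq:moments}, the double sum is at most $K(\omega+1/n)$ in absolute value. \qed

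\section{Missing Proofs from Section~\ref{sec:mech}}\label{app:mech}

\subsection{Proof of Theorem~\ref{thm:frontier}}

For the upper bound, apply Theorem~\ref{thm:mech} with $\Delta$ a large constant times $\min\{(n^2\eps)^{-1/3},n^{-1}\eps^{-2/3}\}$. If this exceeds $r_0/3$, post any fixed reserve. We turn to the lower bound.

\emph{Two markets.} Choose $c$ with $\max f_-<4c$ and $16c<\min f_+$, and let
\[
s^\circ(x)=\begin{cases}8c-16cx,&x\le1/4,\\ c/x,&1/4\le x\le1/2,\\ 4c(1-x),&x\ge1/2.\end{cases}
\]
This function is $C^1$, with slope in $[-16c,-4c]$, so $s^\circ\in\cF$. By \eqref{eq:revprime}, the market in which every bidder has type $s^\circ$ attains its optimal revenue $R^\circ$ on all of $[\frac14,\frac12]$.

Let $x_1=0.3$, $x_2=0.45$ and $I_j=[x_j-0.05,x_j+0.05]$. Fix a $C^1$ function $\varphi$ supported on $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Let $h_0\le\min\{0.05,p/16\}$ be a small constant. For $1\le k\le n$ and $0<h\le h_0$, let $\bs^{(j)}$ be the market in which $k$ bidders have type
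\[
s^\circ(x)+\kappa h\,\varphi\big((x-x_j)/h\big)
\]
and the others have type $s^\circ$. Here $\kappa>0$ is a constant small enough that these types lie in $\cF$.

By \eqref{eq:rev}, the revenue of $\bs^{(j)}$ at $x_j$ is at least $R^\circ+p\kappa kh/(4n)$. Outside $I_j$ it is at most $R^\circ+2\kappa kh^2/n$. So every reserve outside $I_j$ loses at least $p\kappa kh/(8n)$.

\emph{A policy with small loss separates the markets.} Let $w^\circ=s^\circ(1-s^\circ/n)^{n-1}$ and $u(r)=\int_r^1w^\circ$, so that $\ip H{w^\circ}=\E_{r\sim H}u(r)$. The function $u$ is decreasing, takes values in $[0,b]$, and satisfies $u(0.35)-u(0.4)\ge3c_0$ with $c_0=cp/30$.

Suppose that an $\eps$-IC policy has loss at most $c_1kh/n$, where $c_1=p\kappa c_0/(16b)$. In market $\bs^{(j)}$, its reserve lies outside $I_j$ with probability at most $c_0/(2b)$. Therefore
\begin{equation}\label{eq:gap}
\ip{H(\bs^{(1)})-H(\bs^{(2)})}{w^\circ}\ge2c_0 .
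\end{equation}

\emph{Incentives limit the separation.} Move the $k$ bidders from $\bs^{(2)}$ to $\bs^{(1)}$ in $N$ passes, as in Appendix~\ref{app:approx}. Let $H_l$ be the lottery after step $l$. Let $w_l=s_iG_i$ for the bidder $i$ who moves at that step, evaluated before her move. Each step changes her type by $O(h/N)$ on a set of length $O(h)$, and leaves it unchanged at $0$. By the second part of Lemma~\ref{lem:imitation},
\[
\sum_l\ip{H_l-H_{l-1}}{w_l}\le LkN\eps+Ckh^3/N .
\]
Also $V(w-w^\circ)=O(h)$: each $w_l$ is within $O(h)$ of $w^\circ$, the mover's type changes by $O(h/N)$ per pass, and the CDF she faces changes by $O(h/(nN))$ per step. Choose $h_0$ so that $V(w-w^\circ)\le c_0$. Then Lemma~\ref{lem:abel} and \eqref{eq:gap} give $c_0\le LkN\eps+Ckh^3/N$. Taking $N=\lceil2Ckh^3/c_0\rceil$ yields, for a constant $c_2>0$,
\begin{equation}\label{eq:lower}
\eps\ge\frac{3c_2}{k+k^2h^3}.
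\end{equation}

\emph{Choice of parameters.} For $\eps\le\eps_0:=c_2$, take
\[
k=\min\{n,\lfloor c_2/\eps\rfloor\},\qquad h=\min\big\{h_0,\ (c_2/(\eps k^2))^{1/3}\big\}.
\]
Then $k+k^2h^3\le2c_2/\eps$, so \eqref{eq:lower} fails. Hence every $\eps$-IC policy has loss greater than $c_1kh/n$. If $k=n$, this is $\Omega(\min\{1,(n^2\eps)^{-1/3}\})$. Otherwise $k=\Theta(1/\eps)$ and $h=\Omega(\eps^{1/3})$, and it is $\Omega(n^{-1}\eps^{-2/3})$.

Finally, a fixed lottery is $\eps$-IC for every $\eps$, so $\Fix_n=\Omega(1)$. \qed

\end{document}
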